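# What early-stopped aggregation can learn: statistical queries, deep networks and the price of composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped aggregation (ESA) fits a ladder of growing models and stops when a penalized criterion first rises. We determine what it achieves over function classes, with no assumption on the shape of the risk curve. The setting is random-design regression with a bounded regression function, Gaussian noise, square loss and entropy penalties, and each model is fitted to within its penalty.

First, take any class, a known design and a worst-case starting function. The best risk over all ladders with initial entropy budget $b\ge\log n$ equals the error attainable with $e^b$ correlational statistical queries of tolerance $\sqrt{b/n}$. This holds up to the usual entropy rate, a term $b/n$, and constant factors in the risk, $n$ and $b$. Second, on fully connected ReLU networks of geometrically growing width, ESA is minimax adaptive and stops at the minimax model size, up to logarithms. This covers Hölder and multi-index models, Besov classes under a bounded design density, and additive models under two-sided density bounds and a large enough growth ratio. Third, no ladder containing the zero function in a first model of polylogarithmic size, and growing by bounded factors, adapts to composition. For Lipschitz generalized additive models in dimension $d$, early stopping turns the rate $n^{-2/3}$ into $n^{-2/(2+d)}$, up to logarithms.

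**MSC2020:** Primary 62G08; secondary 62C20, 68Q32.

**Keywords:** Adaptive inference, early stopping, model aggregation, neural networks, statistical queries, variational Bayes.

## 1. Introduction

### 1.1. Motivation and background

Adaptive procedures usually fit every model in a nested family, or *ladder*, and then select or average. Ohn, Fan, Jun and Lin (2026) proposed to climb the ladder only until the selection criterion rises, and to aggregate the rungs visited. Their theorems compare this procedure, ESA, with the first rung at which the oracle risk fails to drop by a fixed factor. That rung is the best one when the risk curve is steeply U-shaped. Membership in a smoothness class does not impose such a shape, and they leave open whether ESA can match full aggregation in general.

There is good reason for doubt. Blanchard, Hoffmann and Reiß (2018, Corollary 2.2) showed that no rule which reads a series expansion in its natural order can adapt over Sobolev classes, because signal can hide beyond the stopping point. Positive results typically compare residuals with a known or estimated noise level (Blanchard et al., 2018; Stankewitz, 2024; Jahn, Pillaud-Vivien and Schertzer, 2026). Agarwal, Bartlett and Duchi (2012) study the different problem of dividing a prescribed computing budget among models.

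All of these results concern a given ladder. We ask on which function classes early stopping can be adaptive for *some* ladder, and whether neural networks are such a ladder.

### 1.2. Our contributions

We work with bounded regression functions and square loss. The size of a model is a bound on its metric entropy, and the penalty is proportional to it. As in Ohn et al. (2026), we do not address the optimization within a rung.

**A characterization for every function class.** Theorem 3.1 gives upper and lower bounds, over all ladders, in terms of one geometric quantity. The upper bound uses a known design, and the lower bound uses a worst-case starting function. By Proposition 2, the same quantity governs learning from correlational statistical queries. So even with unlimited computation inside each rung, ESA has the limits of this restricted class of algorithms.

**Adaptivity of deep networks.** Theorem 4.1 is an oracle inequality for ESA over fully connected networks. The competitors are small networks that make $q$ lookups in large tables. For $q=1$, the bound is the one we obtain for full aggregation. Corollary 4.2 deduces minimax adaptivity, up to logarithms and under the design conditions stated there.

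**The price of composition.** Theorem 5.1 is a lower bound for compositional classes under the uniform design. It covers every ladder that starts with the zero function. For one admissible choice of fits, it also covers every stopping rule based on the fits and on criterion differences. For a fixed composition of $d$ univariate $\beta$-smooth functions, stopping within size $b$ at the zero function forces a worst-case risk of order
$$(nb^{d-1})^{-2\beta/(2\beta+d)}.$$
Networks attain this trade-off up to logarithms (Theorem 5.2).

**Relation to earlier ideas.** Our geometric quantity is an $L^2$ version of the strong statistical query dimension of Feldman (2012); see also Simon (2007) and Szörényi (2009). Proposition 2 adapts Feldman's argument, and his link between correlational queries and evolvability is the closest precedent for Theorem 3.1. Parities are the classical obstruction to statistical queries (Kearns, 1998), and Dudeja and Hsu (2021) treat a related tensor structure.

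For networks of suitably chosen size, rates such as those in Corollary 4.2 are known (Suzuki, 2019; Schmidt-Hieber, 2020; Nakada and Imaizumi, 2020; Kohler and Langer, 2021). Ohn and Lin (2024) adapt by fitting all sizes. What is new here is that the first local minimum of the criterion suffices.

### 1.3. Organization

Section 2 gives the setup. Sections 3, 4 and 5 treat general ladders, networks and compositional classes. Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, where $P$ is the design distribution. Let $\mathcal B$ be the set of measurable functions with values in $[-1,1]$. Put $\operatorname{clip}(y)=(y\wedge1)\vee(-1)$ and $\sigma(y)=y\vee0$. The Hölder norm is $\|\cdot\|_{C^\beta}$, with $\beta=1$ meaning bounded and Lipschitz.

Constants $c,C$ may change from line to line. They depend only on fixed parameters, such as the dimension, the smoothness and the tuning constants. The sample size $n$ is assumed large in terms of the same parameters.

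### 2.2. Setup

We observe $n$ independent pairs with
$$Y_i=f(X_i)+\xi_i,\qquad X_i\sim P,\qquad \xi_i\sim N(0,1),$$
where $\xi_i$ is independent of $X_i$ and $f\in\mathcal B$. The loss is $\ell_n(g)=\sum_i(Y_i-g(X_i))^2$.

**Definition 1.** A *ladder* consists of classes $\mathcal F_1\subset\dots\subset\mathcal F_M\subset\mathcal B$, with $2\le M\le n$, and sizes $\log n\le H_1\le\dots\le H_M$. Each $\mathcal F_k$ must have a $1/n$-cover in supremum norm by at most $e^{H_k}$ elements of $\mathcal B$.

Fix $\lambda>0$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is the absolute constant given in Appendix A.1.

**Definition 2.** A *fit* of rung $k$ is a data-dependent distribution $\widehat Q_k$ on $\mathcal F_k$ and a number $F(k)$ such that, whenever $\sum_i|Y_i|\le3n$,
$$\int\ell_n\,d\widehat Q_k+\kappa H_k\;\le\;F(k)\;\le\;\inf_{\mathcal F_k}\ell_n+2\kappa H_k.\tag{2.1}$$

Penalized least squares is a fit, with $\widehat Q_k$ a point mass, and remains one under an optimization error of at most $\kappa H_k$. Section 4.1 treats variational Bayes.

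### 2.3. Early-stopped aggregation

The stopping index and the aggregate of Ohn et al. (2026) are
$$\widehat m=\inf\{k\ge2:F(k)>F(k-1)\}\wedge M,\qquad \widehat Q=\sum_{k\le\widehat m}\omega_k\widehat Q_k,\qquad \omega_k\propto e^{-\lambda F(k)}.$$
Full aggregation replaces $\widehat m$ by $M$. Put
$$\mathcal R=\int\|g-f\|^2\,d\widehat Q(g),\qquad \widehat f=\int g\,d\widehat Q(g).$$
Since $\|\widehat f-f\|^2\le\mathcal R$, we state upper bounds for $\mathcal R$ and lower bounds for $\|\widehat f-f\|^2$. Unless we say otherwise, results hold for every choice of fits.

## 3. Early-stopped aggregation over general ladders

### 3.1. Not-too-early and not-too-late stopping

For $g\in\mathcal B$ and a correction $u\in L^2(P)$, define the *gain*
$$\Gamma_g(u)=\int\{(f-g)u-u^2\}\,dP.$$
For any $h$,
$$\Gamma_g\Big(\frac{h-g}2\Big)=\frac{\|g-f\|^2-\|h-f\|^2}{4},\tag{3.1}$$
and the corresponding identity holds pointwise for the integrands. We call $g\in\mathcal F_k$ *improvable* if some $u$ satisfies
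$$\operatorname{clip}(g+u)\in\mathcal F_{k+1}\quad\text{and}\quad n\Gamma_g(u)\ge2\kappa H_{k+1}.$$

**Proposition 1.** *Suppose that, for some $r>0$ and some rung $k^\circ$:*

1. *there is $g^\circ\in\mathcal F_{k^\circ}$ with $\|g^\circ-f\|^2+H_{k^\circ}/n\le r$;*
2. *for each $k<k^\circ$, every $g\in\mathcal F_k$ with $\|g-f\|^2>r$ is improvable.*

*Then $\mathcal R+H_{\widehat m-1}/n\le Cr$ with probability at least $1-9/n$. For full aggregation, the bound on $\mathcal R$ needs only condition 1.*

The gain need only pay for the next rung. It may be a vanishing fraction of the current risk, which is why no U-shape is required.

### 3.2. Optimal rates

Let $\mathcal C\subset\mathcal B$ and $g\in\mathcal B$. Let $N_g(\mathcal C,\varepsilon,\tau)$ be the least cardinality of a set $U$ of unit vectors such that
$$\text{every }f\in\mathcal C\text{ with }\|f-g\|>\varepsilon\text{ has }\langle f-g,u\rangle\ge\tau\text{ for some }u\in U.$$
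Define
$$\varepsilon_n(b,\mathcal C)=\inf\Big\{\varepsilon>0:\ \sup_{g\in\mathcal B}N_g\big(\mathcal C,\varepsilon,\sqrt{b/n}\big)\le e^b\Big\}.$$

Let $\delta_n(\mathcal C)$ be any $\delta\in(0,1]$ such that $\mathcal C$ has a $\delta$-cover in $L^2(P)$ by at most $e^{n\delta^2}$ elements of $\mathcal B$. When the entropy of $\mathcal C$ is of the order of a negative power of $\delta$, the best choice of $\delta_n^2$ has the order of the minimax risk (Yang and Barron, 1999).

**Theorem 3.1 (Optimal rate of ESA).** *Let $\log n\le b\le n$.*

*(a) Fix $P$, a baseline $g_0\in\mathcal B$ and a family of at most $e^b$ classes. There is a ladder with $g_0\in\mathcal F_1$ and $H_k=4^kb$ such that, for every class $\mathcal C$ in the family and every $f\in\mathcal C$, with probability at least $1-9/n$,*
$$\mathcal R+\frac{H_{\widehat m}}n\le C\Big\{\varepsilon^2_{n/(64\kappa)}(b,\mathcal C)+\delta_n^2(\mathcal C)+\frac bn\Big\}.$$

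*(b) For every $\mathcal C$ and $0<\varepsilon<\varepsilon_n(b,\mathcal C)$, there is a baseline $g_0$ with the following property. Take any ladder with $g_0\in\mathcal F_1$ and a rung of size $H_j=b\ge4H_1$. Then for some $f\in\mathcal C$, with probability at least $1-9/n$,*
$$\widehat m\le j\quad\text{and}\quad\|\widehat f-f\|^2\ge\frac{\varepsilon^2}2-\frac{3\kappa b}n.$$

Suppose that $\delta_n^2$ has the order of the minimax risk and that $b\le n\delta_n^2$. Then the best rate of ESA is $\varepsilon_n^2(b,\mathcal C)+\delta_n^2$, up to constant factors in $n$ and $b$. Full aggregation pays only the second term.

**Remark 1.** The baseline represents a simple truth, or a pretrained predictor, at which the procedure should stop at once. Some such requirement is necessary. Without it, a ladder could begin with deliberately bad models merely to keep its criterion falling.

### 3.3. Equivalence with statistical queries

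A *correlational query algorithm* with tolerance $\tau$ chooses unit vectors $u\in L^2(P)$ one after another. For each, it receives an arbitrary number within $\tau$ of $\langle f,u\rangle$. It *learns $\mathcal C$ to error $\varepsilon$* if its output is always within $\varepsilon$ of $f$, for every $f\in\mathcal C$. We consider deterministic algorithms.

**Proposition 2.** *Let $b\ge1$ and $\tau=\sqrt{b/n}\le\varepsilon$. If $e^b/3$ queries of tolerance $\tau$ learn $\mathcal C$ to error $\varepsilon$, then $\varepsilon_n(b,\mathcal C)\le2\varepsilon$. Conversely, if $\varepsilon>\varepsilon_n(b,\mathcal C)$, then $(1+4n)e^b$ queries of tolerance $\tau/4$ learn $\mathcal C$ to error $\varepsilon$.*

For $b\asymp\log n$, the power of ESA is therefore that of polynomially many correlational queries answered at sampling accuracy. Algorithms in that model yield ladders, and lower bounds in that model apply to all ladders.

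## 4. Early-stopped aggregation for deep networks

### 4.1. The network ladder

From now on, $P$ is supported on $[0,1]^d$. Fix integers $\varrho\ge2$ and $w_1\in[\log n,\sqrt n]$, and set
$$w_k=\varrho^{k-1}w_1,\qquad L_k=\lceil\log^2n\rceil+4k,\qquad H_k=w_k^2\log^6n.$$
Let $\mathcal F_k$ consist of the clipped outputs of fully connected ReLU networks with $L_k$ hidden layers, width $w_k$, and all parameters in $[-n,n]$. Let $M$ be the first $k\ge2$ with $w_k^2\ge n$.

These classes are nested and contain zero. Rung $k$ has at most $Cw_k^2\log^2n$ parameters. Its output is Lipschitz in them, with constant at most $(Cnw_k)^{L_k+2}\le e^{C\log^3n}$. Its entropy at scale $1/n$ is thus at most $Cw_k^2\log^5n\le H_k$, so this is a ladder.

For variational Bayes, let $\Pi_k$ be uniform on the parameter box. Take any variational family that contains the uniform laws on sub-boxes, and minimize
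$$\int\ell_n\,dQ+\lambda^{-1}\operatorname{KL}(Q,\Pi_k).\tag{4.1}$$
A sub-box of side $e^{-C\log^3n}$ at a least squares solution shows that the minimum is at most $\inf_{\mathcal F_k}\ell_n+\kappa H_k$. Adding $\kappa H_k$, which amounts to a complexity prior on the rungs, gives a fit.

**Remark 2.** If $\lambda\le1/4$, our upper bounds on $\mathcal R$ also hold when $F(k)$ is the minimum of (4.1) with nothing added, with probability at least $1-10/n$. This is exactly the variational procedure of Ohn et al. (2026). The proof is in Appendix A.2.

### 4.2. An oracle inequality

Fix a constant $A$. Call a network *small* if it has width at most $A$, depth at most $A\log n$, and parameters bounded by $n^A$. A *table* assigns a vector in $[-n^A,n^A]^s$, with $s\le A$, to each of several disjoint intervals of integers in $[0,n^A]$. These intervals are its *entries*.

**Definition 3.** A *$q$-lookup scheme of size $K$* has $q$ tables, each with at most $K$ entries. For $j=1,\dots,q$, a small network computes an address from $x$ and the vectors read so far, and table $j$ is read at that address. A final small network maps $x$ and the $q$ vectors to a number, whose clipped value is $\varphi(x)$. On a set $G$ with $P(G)\ge1-1/n$, every address must be an integer lying in an entry.

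For example, a piecewise polynomial on $K$ dyadic cubes needs one lookup, which fetches the coefficients for the cube containing $x$.

**Theorem 4.1 (Oracle inequality for networks).** *For every $P$, every $f\in\mathcal B$ and every $q$-lookup scheme of size $K$, with probability at least $1-9/n$,*
$$\mathcal R+\frac{H_{\widehat m}}n\le C\left\{\int_G(f-\varphi)^2dP+\Big[w_1^2+K\Big(1\vee\frac K{w_1^2}\Big)^{q-1}\Big]\frac{\log^6n}n\right\}.$$
*Here $C$ depends only on $A,d,q,\varrho,\kappa,\lambda$. Full aggregation satisfies the bound on $\mathcal R$ with $q-1$ replaced by $0$.*

The proof lets the next rung keep the current network, store a fraction $p$ of each table, and correct the prediction wherever all lookups succeed. The cost is proportional to $p$ and the gain to $p^q$. For $q=1$, the gain per parameter is as large on a low rung as on a high one.

### 4.3. Adaptive rates

**Corollary 4.2.** *Let $w_1=\lceil\log n\rceil$, $f\in\mathcal B$, $\beta>0$ and $D\ge1$. With probability at least $1-9/n$,*
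$$\mathcal R+H_{\widehat m}/n\le Cn^{-2\beta/(2\beta+t)}\log^6n$$
*in each of the following cases.*

*(a) $f(x)=h(Wx)$ with $W\in[-1,1]^{p\times d}$ and $\|h\|_{C^\beta(\mathbb R^p)}\le D$. For some $t>0$ and all $\eta\le1$, the support of $WX$ is covered by $D\eta^{-t}$ balls of radius $\eta$. The design is otherwise arbitrary.*

*(b) $t=d$, the Besov norm $\|f\|_{B^\beta_{p,\infty}}$ is at most $D$ with $p\ge1$ and $\beta>d(1/p-1/2)$, and $P$ has density at most $D$.*

*(c) $f=\sum_{|S|\le t}h_S(x_S)$ for an integer $1\le t\le d$, with $\|h_S\|_{C^\beta}\le D$. The density of $P$ lies in $[1/D,D]$, and $\varrho\ge2^d+1$.*

The procedure uses none of $\beta,t,D,W$ or $P$. Case (a) includes Hölder classes, designs on manifolds and multi-index models. Case (c) involves several lookups and needs an additional argument, which exploits the fact that they are combined linearly.

## 5. Early stopping for compositional classes

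Let $d\ge2$ and let $P$ be uniform on $[0,1]^d$. Put
$$\psi(v)=\Big(\prod_j\operatorname{sign}v_j\Big)\min_j|v_j|.$$
This Lipschitz function is a fixed ReLU network, obtained by iterating $(y,z)\mapsto(|y+z|-|y-z|)/2$. Consider the classes
$$\mathcal C_\beta=\{\psi(h_1(x_1),\dots,h_d(x_d)):\|h_j\|_{C^\beta}\le1\},\qquad\beta>0,$$
$$\mathcal G_{\beta,\gamma}=\Big\{h_0\Big(\sum_{j=1}^dh_j(x_j)\Big):\|h_0\|_{C^\beta}\le1,\ \|h_j\|_{C^\gamma}\le1\Big\},\qquad\beta,\gamma\ge1.$$
The minimax rate over $\mathcal C_\beta$ is the univariate rate $n^{-2\beta/(2\beta+1)}$. The generalized additive class $\mathcal G_{\beta,\gamma}$ has the univariate rate for smoothness $\beta\wedge\gamma$, up to logarithms (Schmidt-Hieber, 2020).

**Theorem 5.1 (Lower bound for all ladders).** *Let $(\mathcal C,s)$ be $(\mathcal C_\beta,\beta)$ or $(\mathcal G_{\beta,\gamma},\beta\gamma)$. For every ladder with $0\in\mathcal F_1$ and every $b\ge\log n$, there is $f\in\mathcal C$ with*
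$$\|f\|^2\ge c\,(nb^{d-1})^{-2s/(2s+d)}$$
*for which the following hold.*

*(a) Suppose that $b\le cn^{1/(2s+1)}$ and that some rung has $4H_1\le H_j\le b$. Then ESA has $\|\widehat f-f\|^2\ge\|f\|^2/4$ with probability at least $1-9/n$.*

*(b) There is a choice of fits, not depending on $f$, that defeats other stopping rules too. Consider any rule, possibly randomized, that decides whether to stop at rung $k$ from $(\widehat Q_j,F(j)-F(1))_{j\le k}$ and returns a mixture of these fits. Suppose that, when the truth is zero, it stops at size at most $b$ with probability at least $1/2$. Then under $f$ it returns the zero function with probability at least $1/2-18/n$.*

Part (b) includes rules with any amount of look-ahead. It excludes rules that compare the residual sum of squares with a known noise level.

**Theorem 5.2 (Networks attain the bound).** *Use the network ladder with $\log n\le w_1\le n^{1/(4\beta+2)}$, and put $b=H_2$. If $f=0$, then $\widehat m=2$ with probability at least $1-9/n$. If $f\in\mathcal C_\beta$, then with the same probability*
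$$\mathcal R\le C(nb^{d-1})^{-2\beta/(2\beta+d)}\log^{6d}n.$$

As $b$ grows from polylogarithmic size to $n^{1/(2\beta+1)}$, the rate moves from the $d$-dimensional one to the minimax one. Up to logarithms, the minimax rate therefore requires fitting a model of minimax size even when the truth is zero. For $\mathcal G_{1,1}$ and polylogarithmic $b$, Theorem 5.1 and Corollary 4.2(a) give the rate $n^{-2/(2+d)}$, up to logarithms.

## 6. Conclusion and future work

In the setting studied here, ESA cannot match full aggregation in general, whatever the ladder. Its loss is measured by correlational query complexity. For deep networks, it loses at most logarithms on the smoothness and additive classes of Corollary 4.2, while on compositional classes the curse of dimensionality returns.

The exact rate over $\mathcal G_{\beta,\gamma}$ for smoother components remains open. So does the analogue of Theorem 3.1 for losses other than the square loss.

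## Appendix A. Proofs for Section 3

### A.1. Lemmas

**Lemma A.1.** *There are an absolute constant $C_0$ and an event $E$ of probability at least $1-9/n$ on which $\sum_i|Y_i|\le3n$ and, for all $k$ and all $g,h\in\mathcal F_k\cup\{f\}$,*
$$\big|\ell_n(g)-\ell_n(h)-n(\|g-f\|^2-\|h-f\|^2)\big|\le\tfrac n4\|g-h\|^2+C_0H_k.\tag{A.1}$$

*Proof.* The summands of $\ell_n(g)-\ell_n(h)$ are copies of $Z=(h-g)(2\xi+2f-g-h)$. They satisfy $\mathbb E|Z|^p\le C^pp!\,\|g-h\|^2$ for integers $p\ge2$. By Bernstein's inequality, the left side of (A.1) is at most
$$C(\|g-h\|\sqrt{nt}+t)\le\tfrac n4\|g-h\|^2+C't,$$
except with probability $2e^{-t}$. Take $t=4H_k$ and a union bound over pairs from the cover of $\mathcal F_k$, enlarged by $f$. The total failure probability is at most $\sum_k8e^{-2H_k}\le8/n$.

By Chebyshev's inequality, $\sum_i|\xi_i|\le2n$ except with probability $1/n$. On this event, moving a function to its cover changes each term of (A.1) by at most an absolute constant. ∎

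Set $\kappa_0=4(C_0+12)$. Given $g_0\in\mathcal F_1$, let $U_k$ be the set of unit vectors $(g'-g_0)/\|g'-g_0\|$, where $g'$ ranges over the cover of $\mathcal F_k$ and $\|g'-g_0\|>0$. Then $|U_k|\le e^{H_k}$. We call rung $k$ *blind* to $f$ if
$$\langle f-g_0,u\rangle\le\sqrt{H_k/n}\quad\text{for all }u\in U_k.$$

**Lemma A.2.** *If rung $k$ is blind to $f$, then on $E$,*
$$\ell_n(g)\ge\ell_n(g_0)+\tfrac n2\|g-g_0\|^2-\tfrac\kappa4H_k\quad\text{for all }g\in\mathcal F_k.\tag{A.2}$$
*If also $H_k\ge4H_1$, then on $E$ we have $\widehat m\le k$ and $\|\widehat f-f\|^2\ge\|f-g_0\|^2/2-3\kappa H_k/n$.*

*Proof.* Put $\tau=\sqrt{H_k/n}$ and $\Delta=\|g-g_0\|$. We have $\langle f-g_0,g-g_0\rangle\le\tau\Delta+4/n$. This follows from the cover when $\tau\le2$, and from Cauchy–Schwarz otherwise. Hence
$$\|g-f\|^2-\|g_0-f\|^2\ge\Delta^2-2\tau\Delta-8/n\ge\tfrac34\Delta^2-12H_k/n.$$
Together with (A.1), this gives (A.2).

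If $H_k\ge4H_1$, then (2.1) and (A.2) give
$$F(k)\ge\ell_n(g_0)+\tfrac34\kappa H_k>\ell_n(g_0)+2\kappa H_1\ge F(1).$$
The criterion has therefore risen by rung $k$, so $\widehat m\le k$.

For $j\le k$, (2.1) gives $\int\ell_n\,d\widehat Q_j\le\ell_n(g_0)+\kappa H_k$. By (A.2), $\int\|g-g_0\|^2d\widehat Q_j\le3\kappa H_k/n$. Jensen's inequality gives the same bound for $\|\widehat f-g_0\|^2$, and the last claim follows. ∎

### A.2. Proof of Proposition 1 and Remark 2

Work on $E$, and let $F_*=\min_{k\le\widehat m}F(k)$. We first show that
$$F_*\le\ell_n(f)+Cnr.\tag{A.3}$$
If $\widehat m\ge k^\circ$, this follows from $F(k^\circ)\le\ell_n(g^\circ)+2\kappa H_{k^\circ}$ and (A.1). This case includes full aggregation.

Otherwise, put $k=\widehat m-1$, so that $F(k+1)>F(k)$. By (2.1), some $g\in\mathcal F_k$ has $\ell_n(g)\le F(k)$. Suppose that $g$ is improvable, and let $h=\operatorname{clip}(g+u)$. Since $f,g\in\mathcal B$,
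$$\|h-g\|\le\|u\|,\qquad\|g-f\|^2-\|h-f\|^2\ge2\Gamma_g(u)+\|u\|^2.$$
By (A.1), $\ell_n(h)\le\ell_n(g)-(4\kappa-C_0)H_{k+1}$. Then (2.1) gives $F(k+1)<F(k)$, a contradiction. So $\|g-f\|^2\le r$, and (A.3) follows from $F(k)\le\ell_n(g)+2\kappa H_k$.

Next, (2.1) and (A.1) give, for every $k$,
$$F(k)-\ell_n(f)\ge\tfrac{3n}4\int\|g-f\|^2d\widehat Q_k+\tfrac\kappa2H_k.\tag{A.4}$$
Exponential weights satisfy $\sum_k\omega_kF(k)\le F_*+\lambda^{-1}\log M$, and $\log M\le H_1\le nr$. This bounds $\mathcal R$. The minimum $F_*$ is attained at $\widehat m-1$ or $\widehat m$, so (A.4) also bounds $H_{\widehat m-1}$.

For Remark 2, note that the proof of (A.3) did not use the term $\kappa H_k$ on the left of (2.1). For $\lambda\le1/4$, integrating out the noise gives
$$\mathbb Ee^{-\lambda(\ell_n(g)-\ell_n(f))}\le\Big(\int e^{-\lambda(g-f)^2/2}dP\Big)^n\le e^{-\lambda n\|g-f\|^2/4}.$$
Apply the Donsker–Varadhan formula, Markov's inequality and a union bound. Except with probability $1/n$, for all $k$,
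$$\tfrac n4\int\|g-f\|^2d\widehat Q_k\le F(k)-\ell_n(f)+2\lambda^{-1}\log n.$$
This replaces (A.4) in the bound on $\mathcal R$. ∎

### A.3. Proof of Theorem 3.1

(a) Put $\tau^2=64\kappa b/n$. For each class, let $\varepsilon_{\mathcal C}^2=\varepsilon^2_{n/(64\kappa)}(b,\mathcal C)+1/n$. For each $g\in\mathcal B$, fix a set $U_{\mathcal C}(g)$ of at most $e^b$ unit vectors as in the definition of $N_g(\mathcal C,\varepsilon_{\mathcal C},\tau)$.

A *step* from $g$ either stays at $g$ or moves to $\operatorname{clip}(g+\tau u)$, with $u$ in one of the sets $U_{\mathcal C}(g)$. There are at most $e^{3b}$ possible steps. Let $m_k=H_k/(2b)$, which is an integer.

Assign the $\delta_n(\mathcal C)$-cover of each class to the first rung $k^\circ(\mathcal C)$ with $H_k\ge4n\delta_n^2(\mathcal C)$. Let $\mathcal D_k$ be the union of the covers assigned to rung $k$, so that $|\mathcal D_k|\le e^{H_k/2}$. Define $\mathcal F_1=\{g_0\}\cup\mathcal D_1$ and
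$$\mathcal F_{k+1}=\{(g+h)/2:\ g\in\mathcal F_k,\ h\text{ reachable from }g\text{ in }m_k\text{ steps}\}\cup\mathcal D_{k+1}.$$
End at the first $M\ge2$ with $H_M\ge4n$. The classes are nested. Also $|\mathcal F_1|\le e^{H_1}$, and by induction
$$|\mathcal F_{k+1}|\le e^{5H_k/2}+e^{2H_k}\le e^{H_{k+1}}.$$

Let $f\in\mathcal C$. From any function farther than $\varepsilon_{\mathcal C}$ from $f$, some step reduces the squared distance to $f$ by at least $\tau^2$. So if $\|g-f\|^2\ge\varepsilon_{\mathcal C}^2+m_k\tau^2$, some $h$ reachable in $m_k$ steps reduces it by at least $m_k\tau^2=32\kappa H_k/n$. By (3.1),
$$n\Gamma_g((h-g)/2)\ge8\kappa H_k=2\kappa H_{k+1}.$$
Now apply Proposition 1 with $r=\varepsilon_{\mathcal C}^2+\delta_n^2+32\kappa H_{k^\circ}/n$. Use $H_{k^\circ}\le4b+16n\delta_n^2$ and $H_{\widehat m}=4H_{\widehat m-1}$.

(b) Choose $g_0$ with $N_{g_0}(\mathcal C,\varepsilon,\sqrt{b/n})>e^b$. Since $|U_j|\le e^b$, rung $j$ is blind to some $f\in\mathcal C$ with $\|f-g_0\|>\varepsilon$. Apply Lemma A.2. ∎

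### A.4. Proof of Proposition 2

Fix $g\in\mathcal B$. Run the algorithm with the answers $\langle g,u\rangle$, and call its output $h$. Let $U$ contain the queries, their negatives, and $(h-g)/\|h-g\|$ if $h\ne g$. Then $|U|\le e^b$.

Take $f\in\mathcal C$ with $\|f-g\|>2\varepsilon$. If no query has $|\langle f-g,u\rangle|>\tau$, the answers are valid for $f$, so $\|f-h\|\le\varepsilon$. The inner product of $f-g$ with $(h-g)/\|h-g\|$ is then at least $(\|f-g\|^2-\varepsilon^2)^{1/2}\ge\tau$. Hence $N_g(\mathcal C,2\varepsilon,\tau)\le e^b$.

Conversely, start at $g=0$ and query a set $U$ that attains $N_g(\mathcal C,\varepsilon,\tau)$. If some answer exceeds $\langle g,u\rangle$ by at least $3\tau/4$, replace $g$ by $\operatorname{clip}(g+\tau u/2)$ and repeat. Each update reduces $\|f-g\|^2$ by at least $\tau^2/4$, so there are at most $4n$ updates. When there is no update, all correlations are below $\tau$, and so $\|f-g\|\le\varepsilon$. ∎

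## Appendix B. Proofs for Section 4

### B.1. Lemmas

Values are carried through layers by $y=\sigma(y)-\sigma(-y)$. We also use
$$\operatorname{gate}(e,y)=\sigma(y-1+e)-\sigma(-y-1+e).$$
For $|y|\le1$, it equals $y$ when $e=1$ and zero when $e\le0$. Its absolute value is at most $1$ whenever $e\le1$.

The first lemma uses the known fact that width $\sqrt m$ can store $m$ values; see Yun, Sra and Jadbabaie (2019).

**Lemma B.1.** *Fix a scheme, and select at most $m\ge1$ entries of each table. There is a network of width at most $C_1\sqrt m$ and depth at most $C_1\log n$, with parameters in $[-n,n]$, that has outputs $y$ and $e\le1$ with the following property. If $x\in G$ and all lookups at $x$ hit selected entries, then $e=1$ and $\operatorname{clip}y=\varphi(x)$. For other $x\in G$, we have $e\le0$.*

*Proof.* Append a flag equal to $1$ to the selected vectors of a table, and let the table be zero elsewhere. This gives a step function $T$ on the integers, with at most $2m+1$ pieces. After padding, list the starting points of its pieces as $0=t_0<\dots<t_{v^2-1}$, where $v=\lceil\sqrt{2m+1}\rceil$.

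For integers, $\mathbf 1\{z\ge t\}=\sigma(z-t+1)-\sigma(z-t)$. The first layer computes $\mathbf 1\{z\ge t_{av}\}$ for $0\le a<v$. Let $a_*$ be the largest $a$ whose indicator is one. By telescoping, every function of $a_*$ is affine in these indicators. This applies to the thresholds $t_{a_*v+l}$, for $0\le l<v$, and to the vectors
$$\Delta_0=T(t_{a_*v}),\qquad\Delta_l=T(t_{a_*v+l})-T(t_{a_*v+l-1}).$$
The second layer computes $\mathbf 1\{z\ge t_{a_*v+l}\}$. The third uses rescaled gates to form
$$\sum_l\mathbf 1\{z\ge t_{a_*v+l}\}\Delta_l=T(z).$$
The width is $O(v)$.

Combine these networks with the small networks of the scheme, and let $e$ be the minimum of $1$ and the flags. At the first missed lookup the address is still correct, so its flag is zero.

All parameters are bounded by $n^C$ for an integer $C$. Multiply all weights by $n^{-C}$ and the biases of the $i$th affine map by $n^{-Ci}$. By homogeneity, this only rescales the outputs. Another $O(\log n)$ layers with weight $n$ restore them. ∎

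Put $m_k=\lfloor w_k^2/C_1^2\rfloor\asymp w_k^2$.

**Lemma B.2 (Patching).** *Let $k<M$ and $g\in\mathcal F_k$. Let $g'$ be $g$ or, if $\varrho\ge2^d+1$, any function*
$$g'(x)=\sum_{R\subset\{1,\dots,d\}}c_R\,g(x_R,z_{R^c}),\qquad\sum_R|c_R|\le1,\quad z\in[0,1]^d.$$
*For a $q$-lookup scheme of size $K$, put $u_*=\mathbf 1_G(\varphi-g')/2$ and $J=\lceil K/m_k\rceil$. Then some $u$ satisfies*
$$\operatorname{clip}(g+u)\in\mathcal F_{k+1},\qquad\Gamma_g(u)\ge J^{-q}\Gamma_g(u_*)-3/n.$$

*Proof.* Split each table into $J$ groups of at most $m_k$ entries. The groups hit by the lookups partition $G$ into $J^q$ sets $B$, some possibly empty. The gain is additive over disjoint supports, so one of them has $\Gamma_g(\mathbf 1_Bu_*)\ge J^{-q}\Gamma_g(u_*)$.

Apply Lemma B.1 to the corresponding groups, and put
$$u=\operatorname{gate}\big(e,(\operatorname{clip}y-g')/2\big).$$
Then $u=\mathbf 1_Bu_*$ on $G$, and $|u|\le1$ everywhere. The complement of $G$ changes the gain by at most $3/n$.

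Run $g$, or its $2^d$ copies, beside the network of Lemma B.1. The total width is at most $\varrho w_k$. One extra layer supplies $x$ and $z$, two more clip the outputs, and one applies the gate. These layers need only bounded new parameters. Hence $\operatorname{clip}(g+u)\in\mathcal F_{k+1}$. ∎

### B.2. Proof of Theorem 4.1

Let $a^2=\int_G(f-\varphi)^2dP$, and let $k^\circ$ be the first rung with $m_k\ge K$. If there is none, then $K\ge cn$ and the claim is trivial.

By Lemma B.1, $\mathcal F_{k^\circ}$ contains a function $g^\circ$ equal to $\varphi$ on $G$. We have
$$\|g^\circ-f\|^2\le a^2+4/n,\qquad H_{k^\circ}\le C(w_1^2+K)\log^6n.$$
With Proposition 1, this proves the claim for full aggregation.

Let $k<k^\circ$ and $g\in\mathcal F_k$. Take $g'=g$ in Lemma B.2. The pointwise form of (3.1) gives
$$4\Gamma_g(u_*)\ge\|g-f\|^2-a^2-4/n.$$
So $g$ is improvable once $\|g-f\|^2\ge a^2+CJ^qH_{k+1}/n$. Since $J\le2K/m_k$,
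$$J^qH_{k+1}\le CK(K/w_k^2)^{q-1}\log^6n\le CK(K/w_1^2)^{q-1}\log^6n.$$
Apply Proposition 1 and $H_{\widehat m}=\varrho^2H_{\widehat m-1}$. ∎

### B.3. Proof of Corollary 4.2

**Piecewise polynomials need one lookup.** Let $J_0\le C\log n$ and $\eta\ge n^{-C}$. For $y\in[0,1)$, iterate $y\leftarrow2y-\theta(y)$, where
$$\theta(y)=\sigma\big(1+(y-\tfrac12)/\eta\big)-\sigma\big((y-\tfrac12)/\eta\big).$$
The values of $\theta$ are the first $J_0$ binary digits of $y$, unless $y$ lies within $\eta$ to the left of a multiple of $2^{-J_0}$. We call these intervals *ramps*.

For $y\in[0,1)^p$, interleave the digits of the coordinates to form an integer address. A small network computes it, and each dyadic cube of side at least $2^{-J_0}$ becomes an interval of addresses. Store the coefficients of that cube's polynomial in the corresponding entry.

Multiplication on $[-1,1]^2$ is approximated within $\epsilon$ by a network with bounded width, bounded parameters and depth $O(\log(1/\epsilon))$ (Yarotsky, 2017; Schmidt-Hieber, 2020). After rescaling, a small network therefore evaluates, within $1/n$, any polynomial of fixed degree whose coefficients are given as inputs bounded by $n^C$. This yields a one-lookup scheme, provided that the ramps have probability at most $1/n$.

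**Case (a).** Rescale $Wx$ into $[0,1/2]^p$, and add a shift uniform on $[0,1/4]^p$. Take $J_0\ge2$ and $\eta=2^{-J_0}/(pn)$. The average probability of the ramps is at most $1/n$, so some shift achieves this.

Store a Taylor polynomial for each cube of side $2^{-J_0}$ that meets the support. This gives size $K\le C2^{J_0t}$ and uniform error at most $C2^{-J_0\beta}+1/n$ on $G$. Apply Theorem 4.1 with $2^{J_0}\asymp n^{1/(2\beta+t)}$.

**Case (b).** We use the following approximation theorem (Birman and Solomyak, 1967; for Besov spaces, see Akakpo, 2012). Under the stated conditions, for every $K\ge2$ there is a partition into at most $CK$ dyadic cubes, of side at least $K^{-C}$, on which polynomials of fixed degree approximate $f$ within $CK^{-\beta/d}$ in $L^2([0,1]^d)$.

Take these polynomials to be the local $L^2$ projections of $f$. Since $|f|\le1$, their coefficients are at most $n^C$ when $K\le n$. The density bound makes the ramps negligible for $\eta=2^{-J_0}/(Ddn)$. Apply Theorem 4.1 with $K\asymp n^{d/(2\beta+d)}$.

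**Case (c).** Let $K\asymp n^{t/(2\beta+t)}$ and $a=CK^{-\beta/t}$. One lookup for each $h_S$ gives a scheme with uniform error at most $a$ on $G$. As in Appendix B.2, condition 1 of Proposition 1 then holds with $w_{k^\circ}^2\asymp K$ and $r=C(a^2+K\log^6n/n)$.

For condition 2, fix $k<k^\circ$ and $g\in\mathcal F_k$, and put $v=f-g$. The difficulty is that $g$ need not be additive. We use the anchored decomposition (Kuo et al., 2010),
$$v=\sum_Sv_S^z,\qquad v_S^z(x)=\sum_{R\subset S}(-1)^{|S\setminus R|}v(x_R,z_{R^c}).$$
For uniform $z$, the density bounds give $\mathbb E_z\|v_S^z\|^2\le4^{|S|}D^2\|v\|^2$. Choose $z$ with $\sum_S\|v_S^z\|^2\le5^dD^2\|v\|^2$, and put $\zeta=(2\cdot5^dD^2)^{-1}$. Then
$$\sum_S\Gamma_g(\zeta v_S^z)=\zeta\|v\|^2-\zeta^2\sum_S\|v_S^z\|^2\ge\tfrac\zeta2\|v\|^2.$$
So for some $S$, the function $u_0=\zeta v_S^z$ satisfies $\Gamma_g(u_0)\ge c\|v\|^2$. Also $\|u_0\|\le\|v\|$.

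Write $u_0=(f'-g')/2$, where $f'=2\zeta f_S^z$ and $g'=2\zeta g_S^z$. The function $g'$ has the form allowed in Lemma B.2, and $|f'|\le1$. If $|S|>t$, then $f'=0$, because each component of $f$ omits a coordinate of $S$. Otherwise, $f'$ is a function of at most $t$ coordinates with bounded $C^\beta$ norm.

In both cases, the construction in (a) gives a one-lookup scheme of size $CK$ with $|\varphi-f'|\le a$ on $G$. Its constants do not depend on $z$ or $g$. For $u_*=\mathbf 1_G(\varphi-g')/2$, Cauchy–Schwarz gives
$$\Gamma_g(u_*)\ge c\|v\|^2-3a\|v\|-a^2-3/n\ge\tfrac c2\|v\|^2-Ca^2-3/n.$$
Since $JH_{k+1}\le CK\log^6n$, Lemma B.2 shows that $g$ is improvable when $\|v\|^2>r$, once the constant in $r$ is large enough. Proposition 1 completes the proof. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

Put $K=\lceil(nb^{d-1})^{1/(2s+d)}\rceil$ and $\alpha=c_1K^{-s}$, with $c_1$ small. Let $\epsilon_{jl}$, for $1\le j\le d$ and $0\le l\le K$, be signs. We construct functions
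$$f_\epsilon=\sum_{\mathbf l\in\{0,\dots,K\}^d}\epsilon_{1l_1}\cdots\epsilon_{dl_d}\,\phi_{\mathbf l}\in\mathcal C,\qquad\|f_\epsilon\|\ge c\alpha.\tag{C.1}$$
Here $\phi_{\mathbf l}$ does not depend on $\epsilon$, is bounded by $\alpha$, and vanishes outside the cube of side $2/K$ centered at $\mathbf l/K$.

**The class $\mathcal C_\beta$.** Let $\chi$ be a smooth nonzero bump supported in $(0,1)$, with $0\le\chi\le1$. Set
$$h_j(y)=\alpha\sum_l\epsilon_{jl}\chi(Ky-l).$$
Then $\|h_j\|_{C^\beta}\le1$, and (C.1) holds with $\phi_{\mathbf l}(x)=\alpha\min_j\chi(Kx_j-l_j)$.

**The class $\mathcal G_{\beta,\gamma}$.** Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1/4$ and to $1$ above $3/4$. Define bits $a_{jl}$ by $\epsilon_{jl}=(-1)^{a_{j0}+\dots+a_{jl}}$. With $\eta=c_2K^{-\gamma}$, set
$$h_0(y)=\alpha\cos(\pi y/\eta),\qquad h_j(y)=\eta\Big(a_{j0}+\sum_{l=1}^Ka_{jl}\chi(Ky-l+1)\Big).$$
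Choose $c_2$ small and then $c_1$ small. Since $\gamma\ge1$ and $s=\beta\gamma$, the required Hölder norms are at most one.

For $y\in[(l-1)/K,l/K]$, put $\zeta=e^{i\pi\chi(Ky-l+1)}$. Checking the two values of $a_{jl}$ gives
$$e^{i\pi h_j(y)/\eta}=\epsilon_{j,l-1}\frac{1+\zeta}2+\epsilon_{jl}\frac{1-\zeta}2.$$
Thus $f_\epsilon=\alpha\operatorname{Re}\prod_je^{i\pi h_j(x_j)/\eta}$ has the form (C.1). The norm bound holds because $|f_\epsilon|=\alpha$ on a set of measure at least $2^{-d}$.

**All rungs up to size $b$ are blind.** Take $g_0=0$ and independent uniform signs. Almost every point lies in at most $2^d$ of the supporting cubes. For a unit vector $u$, Cauchy–Schwarz therefore gives
$$\mathbb E\langle f_\epsilon,u\rangle^2=\sum_{\mathbf l}\langle\phi_{\mathbf l},u\rangle^2\le\alpha^2(4/K)^d.$$
A polynomial $Z$ of degree $d$ in independent signs satisfies $\|Z\|_p\le(p-1)^{d/2}\|Z\|_2$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21). With $p=3H_k$, Markov's inequality shows that
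$$\langle f_\epsilon,u\rangle^2\le e^2\alpha^2(12H_k/K)^d,$$
except with probability $e^{-3H_k}$. If $H_k\le b$, the right side is at most $e^212^dc_1^2H_k/n\le H_k/n$.

A union bound over all such $k$ and all $u\in U_k$ gives failure probability at most $\sum_ke^{-2H_k}\le1/n$. Hence there is one function $f=f_\epsilon$ to which all these rungs are blind.

**Part (a).** Lemma A.2 gives $\|\widehat f-f\|^2\ge\|f\|^2/2-3\kappa b/n$ on $E$. Moreover,
$$n\|f\|^2/b\ge c\,(n/b^{2s+1})^{d/(2s+d)}.$$
This is at least $12\kappa$ when the constant in $b\le cn^{1/(2s+1)}$ is small.

**Part (b).** At rung $k$, return the point mass at zero and $F(k)=\ell_n(0)+\kappa H_k$ whenever this pair satisfies (2.1). Otherwise return any fit.

All rungs of size at most $b$ are blind both to zero and to $f$. By (A.2), under either truth, the first option is used on all of them with probability at least $1-9/n$. The rule then sees the same deterministic sequence in both cases. On this sequence, it stops within size $b$ with probability at least $1/2-9/n$, and returns zero. The claim follows. ∎

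### C.2. Proof of Theorem 5.2

If $f=0$, rung 2 is blind and $H_2\ge4H_1$, so Lemma A.2 gives $\widehat m=2$.

Let $f\in\mathcal C_\beta$. Approximate each $h_j$ by one lookup as in Appendix B.3, with ramps of probability at most $1/(dn)$, and apply $\psi$. This is a $d$-lookup scheme of size $CK$ with uniform error at most $C(K^{-\beta}+1/n)$ on $G$. Choose
$$K=\big\lceil(nw_1^{2(d-1)})^{1/(2\beta+d)}\big\rceil,$$
which is at least $w_1^2$ by the assumption on $w_1$. Theorem 4.1 gives
$$\mathcal R\le C\big(nw_1^{2(d-1)}\big)^{-2\beta/(2\beta+d)}\log^6n.$$
Substituting $w_1^2=b/(\varrho^2\log^6n)$ completes the proof. ∎
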